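# Bandwidths That Make a Kernel Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bandwidths of a real translation invariant kernel on $\mathbb{R}^d$, $d\ge2$, must be mixed to obtain a universal kernel. When the spectrum of the kernel is semialgebraic, there are exactly five possible answers: any one bandwidth, infinitely many, a set satisfying the Müntz condition, a set of infinite Beurling–Malliavin density, or no set at all. Hyperbolic polynomials separate the third case from the fourth. For spectra which are unit spheres of arbitrary norms, we determine when the Beurling–Malliavin criterion is valid, and we construct real analytic spheres which give a continuum of further answers.

**Keywords:** universal kernels, scale mixtures, completeness of exponentials, hyperbolic polynomials

## 1. Introduction

Let $d\ge 2$, write $(x,y):=\sum_j x_jy_j$, and let $\mu$ be a nonzero finite symmetric Borel measure on $\mathbb{R}^d$. The function
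$$k(x):=\int_{\mathbb{R}^d}e^{i(x,\xi)}d\mu(\xi)$$
determines the real kernel $k(x-y)$. We call $S:=\operatorname{supp}(\mu)$ its *spectrum*. Given a nonzero finite Borel measure $\rho$ on $(0,\infty)$, we form the *mixture*
$$K(x,y):=\int_0^\infty k(\lambda(x-y))\,d\rho(\lambda) \tag{1}$$
and call $\Lambda:=\operatorname{supp}(\rho)\subseteq(0,\infty)$ its set of *bandwidths*. The kernel $K$ is *universal on* a compact set $\mathcal Z$ if the sections $K(\cdot,y)$, $y\in\mathcal Z$, span a dense subspace of $C(\mathcal Z)$. It is *universal* if this holds for every compact $\mathcal Z$.

Micchelli et al. (2006, Theorem 17) proved that (1) is always universal when $k$ is a Gaussian. For general translation invariant kernels, they showed that it suffices for no nonzero entire function to vanish on the spectrum. They closed by observing that, on the line, the theorem of Beurling and Malliavin (1967) gives a complete characterization. Later treatments include Carmeli et al. (2010), Sriperumbudur et al. (2011) and Simon-Gabriel and Schölkopf (2018). Closest to ours is Wang and Zhang (2013), who made the univariate criterion explicit and showed that the condition on entire functions is not necessary. Related work in several variables treats uniqueness sets (Ronkin, 1973), interpolating sequences for polygons (Lyubarskii and Rashkovskii, 2000) and multiplier theorems (Cohen, 2025). We know of no earlier classification of the mixtures (1).

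Our question is how large $\Lambda$ has to be when the Gaussian is replaced by another kernel. One might expect the Beurling–Malliavin density $D^*(\Lambda)$ to decide, as it does when $S$ is the Euclidean sphere. This turns out to be exceptional. If $S$ is the unit sphere of the $\ell^p$ norm, $1\le p\le\infty$, the answer is as follows.

| Exponent | $K$ is universal if and only if |
|---|---|
| $p=1,2,\infty$ | $D^*(\Lambda)=\infty$ |
| any other rational $p$ | $\sum_{\lambda\in\Lambda}1/\lambda=\infty$ |
| irrational $p$ | always |

Thus the prime bandwidths suffice for $p=4$, while all the integers do not suffice for $p=2$.

Section 2 settles the question for every semialgebraic spectrum and every $\Lambda$. It also settles it for the unit spheres of all norms outside one transcendental class. Section 3 contains examples. In Section 4 we study universality on a prescribed compact set for semialgebraic hyperbolic spectra. In Section 5 we show that the remaining transcendental class contains a continuum of different behaviors.

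## 2. Mixtures and the Hull of the Spectrum

Let $\mathcal E$ be the algebra of entire functions which satisfy, for some constants $C,L,A$,
$$|F(z)|\le C(1+\|z\|)^Le^{A\|\operatorname{Im}z\|}.$$
By the Paley–Wiener–Schwartz theorem, these are the Fourier transforms of compactly supported distributions. We call a set *thin* if a nonzero member of $\mathcal E$ vanishes on it. After mollifying the distribution, we may take this member to be the transform of a smooth function, and hence bounded on $\mathbb{R}^d$. Dilates and finite unions of thin sets are thin.

The spectrum of $K$ is the closure of $\Lambda S:=\{\lambda\xi:\lambda\in\Lambda,\ \xi\in S\}$. By Lemma 11 of Micchelli et al. (2006), $K$ fails to be universal on $\mathcal Z$ exactly when the Fourier transform of a nonzero complex measure on $\mathcal Z$ vanishes on $\Lambda S$. Consequently, *$K$ is universal if and only if $\Lambda S$ is not thin.*

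Set $n_\Lambda(r):=\#(\Lambda\cap(0,r])$. If this is infinite for some $r$, put $D^*(\Lambda):=\infty$. Otherwise, let $D^*(\Lambda)$ be the supremum of those $D\ge0$ for which there are disjoint bounded intervals $I_n\subset(0,\infty)$ with
$$\#(\Lambda\cap I_n)\ge D|I_n|,\qquad \sum_n\frac{|I_n|^2}{1+\operatorname{dist}(0,I_n)^2}=\infty .$$

A *defining function* of an analytic hypersurface $Y\subset\mathbb{C}^d$ is an entire function with zero set $Y$ which vanishes to first order along each component. It divides every entire function vanishing on $Y$. We use the following classical facts.

* **(F1)** An entire function of exponential type which is bounded by $1$ on $\mathbb{R}^d$ is bounded by $e^{A\|\operatorname{Im}z\|}$ for some $A$. In one variable, a nonzero member of $\mathcal E$ has $O(r)$ zeros in the disc of radius $r$, and its zeros $a\neq0$ satisfy $\sum|\operatorname{Im}(1/a)|<\infty$ (Boas, 1954).
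* **(F2)** The number $\pi D^*(\Lambda)$ is the infimum of those $A$ for which a nonzero entire $g$ with $|g(\zeta)|\le Ce^{A|\operatorname{Im}\zeta|}$ vanishes on $\Lambda\cup(-\Lambda)$ (Beurling and Malliavin, 1967; Redheffer, 1977).
* **(F3)** A hypersurface on which a nonzero entire function of exponential type vanishes has a defining function of order at most one. This is due to Lelong and Stoll (see Lelong and Gruman, 1986, Chapter 3).

We also need a remark on dimension. *If an entire function does not vanish identically on an irreducible hypersurface $Y$, then its zeros in $Y\cap\mathbb{R}^d$ have Hausdorff dimension at most $d-2$.* Indeed, its zeros in $Y$ form a countable union of complex manifolds, each a graph over at most $d-2$ of the coordinates.

We say that $S$ is *admissible* if it is semialgebraic or is the unit sphere of a norm.

**Lemma 1** *Let $S$ be admissible and thin. There are a nonzero homogeneous polynomial $H$ and a finite, possibly empty, union $V$ of irreducible analytic hypersurfaces $V_1,\dots,V_m\subset\mathbb{C}^d$ such that*

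*(a) $S\subseteq V\cup\{H=0\}$;*

*(b) every entire function which vanishes on $S$ vanishes on $V$;*

*(c) no nonzero homogeneous polynomial vanishes on any $V_i$.*

*These properties determine $V$, and $V=-V$. If $S$ is semialgebraic then $V$ is algebraic. If $S$ is a unit sphere then $S\subseteq V$.*

**Proof** Choose a nonzero entire function vanishing on $S$. In the semialgebraic case choose a polynomial, which is possible because $S$ has empty interior. In either case, only finitely many irreducible components of its zero set meet $S$. Call a component *essential* if it meets $S$ in a set of positive $(d-1)$-dimensional measure, and let $V$ be the union of the essential components satisfying (c). The remark on dimension gives (b).

The part $S_0$ of $S$ outside the essential components has $(d-1)$-dimensional measure zero. If $S$ is a unit sphere, then $S_0$ is relatively open and therefore empty. Moreover, radial projection shows that the zeros of a nonzero homogeneous polynomial form a null subset of $S$. So all essential components satisfy (c), and we take $H=1$.

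If $S$ is semialgebraic, then $S_0$ is semialgebraic of dimension at most $d-2$, and the cone $\mathbb{R}S_0$ has dimension at most $d-1$. A nonzero polynomial vanishes on this cone, and so do its homogeneous parts. We obtain $H$ by multiplying a nonzero homogeneous part by homogeneous polynomials vanishing on the essential components not included in $V$.

Finally, let $H',V'$ also satisfy (a)–(c), and let $P'$ be a defining function of $V'$. Then $H'P'$ vanishes on each $V_i$. By irreducibility and (c), so does $P'$. Hence $V\subseteq V'$, and likewise $V'\subseteq V$. Since $S=-S$, uniqueness gives $V=-V$. ■

We call $V$ the *hull* of $S$. When it is nonempty, we let $P$ be a defining function of $V$ of order at most one, chosen to be a polynomial if $V$ is algebraic. By (b), an entire function vanishing on $\Lambda S$ vanishes on $\Lambda V$.

**Lemma 2** *If $V\ne\emptyset$ and an entire function $F$ vanishes on $\Lambda V$, then $\prod_{\lambda\in\Lambda'}P(z/\lambda)$ divides $F^m$ for every finite $\Lambda'\subseteq\Lambda$.*

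**Proof** Suppose that $\lambda V_i=V_i$ for some $\lambda\in(0,1)$. For $z\in V_i$, the function $t\mapsto P(tz)$ vanishes at all powers of $\lambda$, hence identically. All homogeneous parts of $P$ then vanish on $V_i$, contrary to (c). Thus the positive dilates of each $V_i$ are distinct. The product therefore vanishes to order at most $m$ along any irreducible hypersurface. ■

Suppose now that $V\neq\emptyset$ and $0\notin V$. The zero-free function $P(-z)/P(z)$ has order at most one, so it equals $e^{\ell(z)}$ with $\ell$ linear. Replacing $P$ by a constant multiple of $Pe^{\ell/2}$, we make $P$ even with $P(0)=1$. Hadamard's theorem then gives
$$P(tz)=\prod_j\bigl(1-t^2\kappa_j(z)^2\bigr),\qquad t\in\mathbb{C},\ z\in\mathbb{C}^d. \tag{2}$$
The *roots* $\kappa_j(z)$ are square summable and are determined up to sign and order.

We call $S$ *hyperbolic* if it is thin, $V\ne\emptyset$, $0\notin V$, and all roots are real whenever $z$ is real. A hyperbolic $S$ is *summable* if $\sum_j|\kappa_j(z)|\le C\|z\|$ on $\mathbb{C}^d$.

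If $P$ is a polynomial of degree $2N$, we list exactly $N$ roots, allowing zeros. Summability is then automatic, because $|\kappa_j(z)|\le\|z\|/\operatorname{dist}(0,V)$. Hyperbolicity says in this case that $s^{2N}P(\xi/s)$ is hyperbolic in the direction of $s$ (Gårding, 1959). Equivalently, $P$ is a real zero polynomial (Helton and Vinnikov, 2007).

To form infinite products we need a normalization. Put $\sigma(z):=\prod_{j=1}^d(\sin z_j)/z_j$. The inequality $1/\sin^2x\ge1/x^2+1/3$ yields
$$|\sigma(\xi)|\le(1+\|\xi\|^2/3)^{-1/2},\qquad\xi\in\mathbb{R}^d. \tag{3}$$
The next lemma holds in one variable as well.

**Lemma 3** *Let $Y$ be a thin analytic hypersurface with $0\notin Y$. Then some even entire function $G$ vanishes on $Y$ and satisfies $G(0)=1$ and $|G(z)|\le e^{A\|\operatorname{Im}z\|}$ for some $A$.*

**Proof** Let $F\in\mathcal E$ be nonzero and vanish on $Y$. By (F3), $F=P_Yf$, where $P_Y$ is a defining function of finite order and $f$ is entire. Suppose $f(0)=0$. Choose $j$ so that $\partial_jf$ vanishes to lower order than $f$ at the origin. We claim that $F_1:=P_Y\partial_jf$ belongs to $\mathcal E$.

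Let $B_R$ be the ball of radius $R$ about $0$ in $\mathbb{C}^d$. The logarithm of the modulus of a nonzero entire function of finite order has $L^1(B_R)$ norm growing at most polynomially in $R$, by the submean inequality. The same is therefore true of the subharmonic function $u:=\log|f|=\log|F|-\log|P_Y|$. The Riesz representation gives the standard estimate
$$\int_{B_R}|\nabla u|\le \frac{C}{R}\int_{B_{2R}}|u|.$$
Also, $|F_1|\le|F|\,|\nabla u|$ almost everywhere. Let $B$ be the unit ball centered at $z$. The submean inequality and the concavity of the logarithm give
$$\log|F_1(z)|\le\sup_B\log|F|+\log\Bigl(\frac1{|B|}\int_B|\nabla u|\Bigr)\le A\|\operatorname{Im}z\|+C\log(2+\|z\|).$$
This proves the claim. After finitely many such steps we may assume $F(0)=1$.

The even function $F(\xi)F(-\xi)$ equals $1+O(\|\xi\|^2)$ near zero and grows at most polynomially on $\mathbb{R}^d$. Its modulus is thus at most $(1+\|\xi\|^2/3)^L$ for some integer $L$. By (3) and (F1), we may take $G(z):=F(z)F(-z)\sigma(z)^{2L}$. ■

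We can now prove the main result.

**Theorem 4** *Let $S$ be admissible. If $S$ is not thin, every mixture (1) is universal. Otherwise exactly one of the following cases occurs.*

*(i) $V=\emptyset$. Then no mixture is universal.*

*(ii) $0\in V$. Then $K$ is universal if and only if $\Lambda$ is infinite.*

*(iii) $V\ne\emptyset$, $0\notin V$, and $S$ is not hyperbolic. Then $K$ is universal if and only if $\sum_{\lambda\in\Lambda}1/\lambda=\infty$.*

*(iv) $S$ is hyperbolic and summable. Then $K$ is universal if and only if $D^*(\Lambda)=\infty$.*

*(v) $S$ is hyperbolic and not summable. Then $K$ is universal if $\Lambda=\mathbb{N}$ or $D^*(\Lambda)=\infty$, and is not universal if $\sum_{\lambda\in\Lambda}1/\lambda<\infty$.*

*Case (v) does not occur for semialgebraic $S$.*

**Proof** The first assertion holds because $\Lambda S$ contains a dilate of $S$. In case (i), $H$ vanishes on $\Lambda S$.

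In case (ii), if a nonzero entire $F$ vanishes on $\Lambda S$, then Lemma 2 bounds $\#\Lambda$ by the order of $F^m$ at the origin. Conversely, $\Lambda S$ is thin when $\Lambda$ is finite.

From now on $V\neq\emptyset$ and $0\notin V$. We begin with two statements common to the last three cases.

Suppose that $\sum1/\lambda<\infty$, and let $G$ be given by Lemma 3 for $Y=V$. The product $\prod_{\lambda\in\Lambda}G(z/\lambda)$ converges locally uniformly, equals $1$ at the origin, and is bounded by $\exp(A\|\operatorname{Im}z\|\sum1/\lambda)$. After multiplication by $H$ it vanishes on $\Lambda S$. So $K$ is not universal.

Suppose that $D^*(\Lambda)=\infty$, and let $F\in\mathcal E$ be bounded on $\mathbb{R}^d$ and vanish on $\Lambda S$. For $\xi\in S$, the function $t\mapsto F(t\xi)$ vanishes on $\pm\Lambda$, hence identically by (F2). Every homogeneous part of $F$ then vanishes on $S$, and so on $V$. By Lemma 1(c), $F=0$. So $K$ is universal.

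*Case (iii).* We adapt the Blaschke argument used in proofs of Müntz's theorem. Let a nonzero $F\in\mathcal E$ vanish on $\Lambda S$. For some real $\xi$, the function $t\mapsto P(t\xi)$ has a nonreal zero $t_0$. By Hurwitz's theorem, the set of such $\xi$ is open, so we may assume $F(\xi)\ne0$. The nonzero function $t\mapsto F(t\xi)$ vanishes at $\lambda t_0$ for every $\lambda\in\Lambda$. By (F1), $|\operatorname{Im}(1/t_0)|\sum1/\lambda<\infty$.

*Case (iv).* Let $D^*(\Lambda)<\infty$. By (F2) and Lemma 3, there is an even entire $g$ vanishing on $\Lambda$ with $g(0)=1$ and $|g(\zeta)|\le e^{A|\operatorname{Im}\zeta|}$. Write $g(\zeta)=\prod_n(1-\zeta^2/a_n^2)$, where $\sum|a_n|^{-2}<\infty$. Since $P(z)=1+O(\|z\|^2)$ near zero, the first product in
$$\Phi(z):=\prod_nP(z/a_n)=\prod_jg(\kappa_j(z)) \tag{4}$$
defines an entire function which vanishes on $\Lambda V$ and has $\Phi(0)=1$. The second equality follows from (2) by rearranging an absolutely convergent product. Hence
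$$|\Phi(z)|\le\exp\Bigl(A\sum_j|\operatorname{Im}\kappa_j(z)|\Bigr).$$
Summability shows that $\Phi$ has exponential type, and hyperbolicity shows that $|\Phi|\le1$ on $\mathbb{R}^d$. So $H\Phi\in\mathcal E$, and $\Lambda S$ is thin.

*Case (v).* We show that if $\mathbb{N}S$ is thin, then $S$ is summable. The locally finite union $Y:=\bigcup_{n\ge1}nV$ is then a thin hypersurface missing the origin. Let $G$ be given by Lemma 3. By Lemma 2 and (2), the function $t\mapsto G(tz)^m$ has at least $2\sum_j\lfloor r|\kappa_j(z)|\rfloor$ zeros in $|t|\le r$. By Jensen's formula it has at most $emAr\|z\|$. Dividing by $r$ and letting $r\to\infty$ gives $2\sum_j|\kappa_j(z)|\le emA\|z\|$. ■

For the Euclidean sphere, (4) is the familiar radial function $g(\|\xi\|)$. The reason it stays in $\mathcal E$ for other hyperbolic spectra is the one behind finite propagation speed for hyperbolic equations.

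Since $D^*(\mathbb{N})=1$, Theorem 4 shows that a single set of bandwidths tests the validity of the univariate criterion.

**Corollary 5** *If $S$ is the unit sphere of any norm on $\mathbb{R}^d$, the following are equivalent.*

*(a) For every $\Lambda$, the kernel $K$ is universal exactly when $D^*(\Lambda)=\infty$.*

*(b) The kernel $K$ is not universal for $\Lambda=\mathbb{N}$.*

*(c) $S$ is hyperbolic and summable.*

## 3. Examples of Spectra

The spectrum of the Gaussian is not thin, and a finite spectrum belongs to case (i). We turn to unit spheres.

Suppose that a semialgebraic unit sphere lies in the zero set of a polynomial $Q$, that $Q(0)\ne0$, and that $t\mapsto Q(t\xi)$ has only real zeros for each real $\xi$. Then $V\subseteq\{Q=0\}$, and we are in case (iv). This covers ellipsoids and all polyhedral norms. Taking $Q(X)=\det(I-X^TX)$, it also covers the operator norm on real matrices.

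**Corollary 6** *Let $S$ be the unit sphere of $\ell^p$ in $\mathbb{R}^d$, where $1\le p\le\infty$. If $p\in\{1,2,\infty\}$, case (iv) holds. For all other rational $p$, case (iii) holds. For irrational $p$, every mixture is universal.*

**Proof** The first assertion was just shown. For the second, write $p=a/b$ in lowest terms, so that $a\ge3$. Let $U$ be the irreducible hypersurface $\sum_ju_j^a=1$ in $\mathbb{C}^d$. The set
$$\{(\pm u_1^b,\dots,\pm u_d^b):u\in U\}$$
is algebraic, being a finite union of images of $U$ under finite polynomial maps. It contains $S$ and omits the origin. So $S$ is thin and $0\notin V$.

The function $P(u_1^b,\dots,u_d^b)$ vanishes at the points of $U$ with positive coordinates, hence on all of $U$ by the remark on dimension. Taking $u=(e^{2\pi i/a},0,\dots,0)$ shows that $t\mapsto P(t,0,\dots,0)$ has the nonreal zero $e^{2\pi ib/a}$.

Now let $p$ be irrational and let an entire $F$ vanish on $S$. Fix $v\in\mathbb{R}^{d-1}$ with $\|v\|_p=1$, and expand
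$$F(x,yv)=\sum_{j,l\ge0}c_{jl}x^j(y-1)^l.$$
This vanishes on the curve $y=(1-x^p)^{1/p}$, where $y-1\sim-x^p/p$ as $x\downarrow0$. The exponents $j+pl$ are distinct. If some coefficient were nonzero, the nonzero term of least exponent would dominate the sum, which is impossible. So $F$ vanishes on all these planes, and $F=0$. ■

For rational $p$ and prime bandwidths, the nonzero entire function $\prod_\lambda P(z/\lambda)$ vanishes on the spectrum of $K$. The sufficient condition of Micchelli et al. (2006) therefore cannot detect universality in case (iii) of Corollary 6.

Case (ii) also occurs arbitrarily close to the Euclidean norm.

**Corollary 7** *For small $\varepsilon>0$, the set $S:=\{\xi\ne0:\|\xi\|^4=\|\xi\|^2+\varepsilon\xi_1^2\}$ is the unit sphere of a norm, and $K$ is universal if and only if $\Lambda$ is infinite.*

**Proof** The radial function of $S$ in the unit direction $\theta$ is $(1+\varepsilon\theta_1^2)^{1/2}$. It is even and $C^2$-close to $1$, so $S$ bounds a symmetric convex body. Clearly $S$ is thin. The function $P$ vanishes at
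$$(1+\varepsilon\cos^2\varphi)^{1/2}(\cos\varphi,\sin\varphi,0,\dots,0)$$
for real $\varphi$. By analytic continuation, it does so for $|\operatorname{Im}\varphi|<u_0$, where $\sinh u_0=\varepsilon^{-1/2}$. As $\varphi\to\pi/2+iu_0$, this point tends to the origin. Hence $0\in V$. ■

## 4. Universality on a Prescribed Compact Set

In this section $S$ is semialgebraic and hyperbolic. When $K$ is not universal, we seek the body which replaces the critical interval in (F2). Define
$$p(z):=\sum_{j=1}^N|\operatorname{Im}\kappa_j(z)|,\quad z\in\mathbb{C}^d,\qquad w(y):=p(iy)=\sum_{j=1}^N|\kappa_j(y)|,\quad y\in\mathbb{R}^d.$$
The numbers $\pm\kappa_j(z)$ are the roots of a monic polynomial whose coefficients are continuous in $z$, so $p$ is continuous. The identity
$$\int_0^\infty\log|1-\zeta^2/t^2|\,dt=\pi|\operatorname{Im}\zeta| \tag{5}$$
gives $\pi p(z)=\int_0^\infty\log|P(z/t)|\,dt$. Thus $p$ is plurisubharmonic.

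**Lemma 8** *Let $q:\mathbb{C}^d\to\mathbb{R}$ be continuous and positively homogeneous of degree one, with $q(\zeta y)=q(iy)\operatorname{Im}\zeta$ for $y\in\mathbb{R}^d$ and $\operatorname{Im}\zeta\ge0$. If $u\not\equiv-\infty$ is plurisubharmonic and $u\le q$, then some convex $M:\mathbb{R}^d\to\mathbb{R}$ satisfies $u(x+iy)\le M(y)\le q(iy)$ for all real $x,y$.*

**Proof** The function $\zeta\mapsto u(x+\zeta y)-q(iy)\operatorname{Im}\zeta$ is subharmonic or identically $-\infty$, and it is nonpositive on $\mathbb{R}$. In the upper half-plane it is at most $q(x+\zeta y)-q(\zeta y)=o(|\zeta|)$. By the Phragmén–Lindelöf principle it is nonpositive there, so $u(x+iy)\le q(iy)$.

The upper semicontinuous regularization of $\sup_{x\in\mathbb{R}^d}u(z+x)$ obeys the same bound. It is plurisubharmonic and independent of $\operatorname{Re}z$, so it is a convex function of $\operatorname{Im}z$. ■

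Taking $u=q=p$ shows that $w$ is convex and that $p(z)\le w(\operatorname{Im}z)$. The convexity is also a special case of results of Bauschke et al. (2001). Let $W$ be the compact convex set with support function $w$.

**Theorem 9** *Let $S$ be semialgebraic and hyperbolic, and let $\mathcal Z\subset\mathbb{R}^d$ be compact.*

*(a) If $D^*(\Lambda)<\infty$ and the interior of $\mathcal Z$ contains a translate of $\pi D^*(\Lambda)W$, then $K$ is not universal on $\mathcal Z$.*

*(b) Suppose that $n_\Lambda(r)/r\to D\in(0,\infty)$ and that no component of $V$ is a positive dilate of another. If the convex hull of $\mathcal Z$ contains no translate of $\pi DW$, then $K$ is universal on $\mathcal Z$.*

**Proof** (a) Let $A>\pi D^*(\Lambda)$ and take $g$ from (F2). Divide out any zero at the origin, take the even part, and normalize so that $g(0)=1$. We still have $|g(\zeta)|\le Ce^{A|\operatorname{Im}\zeta|}$. The function (4) then satisfies
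$$|\Phi(z)|\le C^Ne^{Ap(z)}\le C^Ne^{Aw(\operatorname{Im}z)}.$$
So $H\Phi$ is the Fourier transform of a nonzero distribution supported in $AW$. For $A$ close to $\pi D^*(\Lambda)$, mollification and translation give a nonzero measure on $\mathcal Z$ whose transform vanishes on $\Lambda S$.

(b) Suppose that $F(z)=\int_{\mathcal Z}e^{-i(x,z)}d\nu(x)$ is nonzero and vanishes on $\Lambda S$. Then $|F(z)|\le Ce^{h(\operatorname{Im}z)}$, where $h$ is the support function of $\mathcal Z$. Put
$$E(\zeta):=\prod_{\lambda\in\Lambda}(1-\zeta^2/\lambda^2),\qquad\Psi(z):=\prod_{\lambda\in\Lambda}P(z/\lambda)=\prod_{j=1}^NE(\kappa_j(z)).$$
The hypersurfaces $\lambda V_i$ are all distinct, so $F/\Psi$ is entire.

The function $E$ has exponential type, and $t^{-1}\log|E(t\zeta)|\to\pi D|\operatorname{Im}\zeta|$ as $t\to\infty$ for nonreal $\zeta$ (Boas, 1954, Chapter 8). Hence $t^{-1}\log|\Psi(tz)|\to\pi Dp(z)$ outside the null set $\mathbb{R}V$.

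For any nonzero entire $f$ of exponential type, the functions $t^{-1}\log|f(tz)|$, $t\ge1$, are locally uniformly bounded above. If $f(z_0)\ne0$, their values at $z_0/t$ tend to zero. By the compactness theorem for subharmonic functions (Hörmander, 1990, Theorem 4.1.9), every sequence $t\to\infty$ has a subsequence along which they converge in $L^1_{\rm loc}$.

Apply this to $F$ and to $\Psi$. Along a subsequence, $t^{-1}\log|(F/\Psi)(tz)|$ converges in $L^1_{\rm loc}$ to a plurisubharmonic $u$ with
$$u(z)\le h(\operatorname{Im}z)-\pi Dp(z).$$
This holds almost everywhere, and then everywhere because the right side is continuous. By Lemma 8, $h-\pi Dw$ has a finite convex minorant, hence an affine minorant. By homogeneity there is $c\in\mathbb{R}^d$ with $(c,y)+\pi Dw(y)\le h(y)$ for all $y$. This says that $c+\pi DW$ lies in the convex hull of $\mathcal Z$. ■

When (b) applies and $D=D^*(\Lambda)$, as for $\Lambda=\mathbb{N}$, Theorem 9 decides universality on every compact convex set, except those into which $\pi DW$ fits only by touching the boundary. For the spheres of $\ell^2$ and $\ell^\infty$, the body $W$ is the corresponding unit ball. For $\ell^1$, it is the sum of the $2^{d-1}$ main diagonals of $[-1,1]^d$.

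## 5. Norms with Intermediate Thresholds

We now show that the five answers for semialgebraic spectra do not cover real analytic spectra. For $0<\beta<1$, define $\Lambda_\beta:=\{\lambda_n:n\in\mathbb{N}\}$ by
$$\int_1^{\lambda_n}(\log t)^{-\beta}dt=n,$$
so that $\lambda_n\sim n(\log n)^\beta$. Each $\Lambda_\beta$ satisfies the Müntz condition and has $D^*(\Lambda_\beta)<\infty$. For a given semialgebraic spectrum, therefore, either all of these sets give universal kernels or none does.

**Theorem 10** *For every $d\ge2$ and $\tau\in(0,1)$ there is a norm on $\mathbb{R}^d$ whose unit sphere $S$ is real analytic, is arbitrarily $C^2$-close to a Euclidean sphere, and has the following property. For $0<\beta<1$, the mixture with bandwidths $\Lambda_\beta$ is universal if and only if $\beta<\tau$.*

**Proof** *Construction.* Let $\alpha:=1-\tau$, and let $1<t_1<t_2<\cdots$ be the points of $\Lambda_\alpha$. Define
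$$G(v):=\prod_j\Bigl(1-\frac v{t_j^2}\Bigr),\qquad\psi(v):=\sum_j\frac{2^{-j}}{t_j^2-v},\qquad\chi(v):=v\psi(v).$$
For small $\varepsilon>0$, put
$$Q(z):=G(v)\bigl(1-\varepsilon z_1^2\psi(v)\bigr),\qquad v=(z,z).$$
This is an even entire function with $Q(0)=1$ and
$$|Q(z)|\le(1+\|z\|^2)\prod_j(1+\|z\|^2/t_j^2). \tag{6}$$

Let $\theta$ be a real unit vector. If $\theta_1=0$, the zeros of $t\mapsto Q(t\theta)$ are $\pm t_j$. Otherwise they are the solutions of $\chi(t^2)=1/(\varepsilon\theta_1^2)$. The imaginary part of $\chi(v)$ has the sign of $\operatorname{Im}v$, and $\chi<0$ on the negative axis. On the positive axis $\chi$ has positive derivative away from its poles. It runs from $0$ to $+\infty$ on $[0,t_1^2)$, and from $-\infty$ to $+\infty$ between consecutive poles. So for small $\varepsilon$ the zeros are simple real numbers $\pm t_j(\theta)$ with
$$t_{j-1}<t_j(\theta)\le t_j,\qquad t_0:=1. \tag{7}$$

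Let $S:=\{t_1(\theta)\theta:\|\theta\|=1\}$. As $\varepsilon\to0$, we have $t_1(\theta)\to t_1$ uniformly. The implicit function theorem, applied to $Q(t\theta)$, shows that $t_1(\theta)$ is real analytic and that the convergence holds in $C^2$. So $S$ is the unit sphere of a norm for small $\varepsilon$.

*An entire function $F$ vanishing on $S$ vanishes at $t_j(\theta)\theta$ whenever $\theta_1\ne0$.* Let $e_1$ be the first coordinate vector, and let $e$ be a real unit vector orthogonal to it. Separating even and odd parts, write
$$F(z_1e_1+z_2e)=\sum_{a,b\in\{0,1\}}z_1^az_2^bf_{ab}(z_1^2,z_1^2+z_2^2)$$
with $f_{ab}$ entire. The symmetries of $S$ give $f_{ab}(1/(\varepsilon\psi(v)),v)=0$ on the interval of values $v=t_1(\theta)^2$, $0<\theta_1^2<1$. By analytic continuation, this holds wherever $\psi(v)\neq0$. Each point $\xi=t_j(\theta)\theta$ with $\theta_1\neq0$ satisfies $\xi_1^2=1/(\varepsilon\psi(\|\xi\|^2))$, and the assertion follows.

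*Universality for $\beta<\tau$.* Put $\Lambda:=\Lambda_\beta$ and
$$N_\theta(r):=\#\{(n,j):\lambda_nt_j(\theta)\le r\}.$$
By (7), for large $r$,
$$N_\theta(r)\ge\sum_{r^{1/3}\le t_j\le r^{2/3}}n_\Lambda(r/t_j)\ge c\,r(\log r)^{1-\alpha-\beta}=c\,r(\log r)^{\tau-\beta}. \tag{8}$$

Each $t_j(\theta)$ is a nonconstant analytic function of $\theta_1^2\in(0,1)$. If two of the functions $\lambda_nt_j(\theta)$ were identical, we would have $\chi(\gamma v)=\chi(v)$ for some $\gamma\ne1$, first on an interval and then identically. This contradicts $\chi'(0)>0$. Hence the numbers $\lambda_nt_j(\theta)$ are distinct for all but countably many values of $\theta_1^2$.

Suppose a nonzero $F\in\mathcal E$ vanishes on $\Lambda S$. Choose $\theta$ with $\theta_1\ne0$ such that these numbers are distinct and $t\mapsto F(t\theta)$ is not identically zero. This function has at least $N_\theta(r)$ zeros in $(0,r]$. So (8) contradicts (F1).

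*A counting formula for $\tau\le\beta<1$.* We claim that, for some $\eta>0$ and uniformly in $\theta$,
$$N_\theta(r)=\int_1^r\omega_\theta(\log t)\,dt+O(\sqrt r),\qquad|\omega_\theta'(s)|\le C(1+|s|)^{-1-\eta}, \tag{9}$$
where $\omega_\theta$ is smooth and vanishes on $(-\infty,0]$. In particular, $\omega_\theta$ is uniformly bounded.

Choose smooth $a,b$ which vanish on $(-\infty,0]$ and equal $s^{-\beta}$ and $s^{-\alpha}$, respectively, for $s\ge1$. Put $A(x):=\int_1^xa(\log t)dt$ and $B(x):=\int_1^xb(\log t)dt$. By (7),
$$n_\Lambda(x)=A(x)+R_1(x),\qquad\#\{j:t_j(\theta)\le x\}=B(x)+R_2(x).$$
Here $R_1,R_2$ vanish on $(0,1]$, are bounded, and have variation $O(x)$ on $[1,x]$, all uniformly in $\theta$. We expand
$$N_\theta(r)=\iint_{xy\le r}d(A+R_1)(x)\,d(B+R_2)(y).$$
By Dirichlet's hyperbola method, the term $dR_1\,dR_2$ contributes
$$\int_1^{\sqrt r}R_2(r/x)\,dR_1(x)+\int_1^{\sqrt r}R_1(r/y)\,dR_2(y)-R_1(\sqrt r)R_2(\sqrt r)=O(\sqrt r).$$
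In the other three terms, substitute $t=xy$ and integrate by parts against $dR_l$. They give the integral in (9), with
$$\omega_\theta=a*b+(a+a')*\tilde R_2+(b+b')*\tilde R_1,\qquad\tilde R_l(s):=e^{-s}R_l(e^s).$$
The derivatives of the last two convolutions are $O(s^{-1-\beta})$ and $O(s^{-1-\alpha})$ as $s\to\infty$.

For the first convolution, write $a=s_+^{-\beta}+a_0$ and $b=s_+^{-\alpha}+b_0$, with $a_0,b_0$ integrable and supported in $[0,1]$. For $s\ge3$,
$$(a*b)(s)=c\,s^{1-\alpha-\beta}+\int_0^1a_0(u)(s-u)^{-\alpha}du+\int_0^1b_0(u)(s-u)^{-\beta}du.$$
The derivative of the first term is zero if $\alpha+\beta=1$, and is $O(s^{-\alpha-\beta})$ if $\alpha+\beta>1$. The other two derivatives are $O(s^{-1-\min(\alpha,\beta)})$. This proves (9).

*Failure of universality for $\tau\le\beta<1$.* The entire function $\Psi(z):=\prod_nQ(z/\lambda_n)$ vanishes on $\Lambda S$, and $\Psi(0)=1$. The sequences $\{\lambda_n\}$ and $\{\lambda_nt_j\}$ have counting functions $O(r)$, the latter by (9) with $\theta_1=0$. So (6) shows that $\Psi$ has exponential type.

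Let $r\ge3$, $\zeta:=r+i$ and $s:=\log r$. Hadamard's theorem, applied to $t\mapsto Q(t\theta)$, and the reality of the zeros give
$$\log|\Psi(r\theta)|\le\log|\Psi(\zeta\theta)|=\int_1^\infty\log|1-\zeta^2/t^2|\,dN_\theta(t).$$
After integration by parts, the remainder in (9) contributes at most
$$C\int_1^\infty\frac{|\zeta|^2\,dt}{\sqrt t\,|t^2-\zeta^2|}=O(\sqrt r\log r).$$
In the main term we may replace $\zeta$ by $r$ at a cost $O(1)$. Indeed, the difference of the two logarithms is nonnegative and has integral $\pi$, by (5). Using (5) once more, what remains equals
$$r\int_0^\infty\log|1-x^{-2}|\,\bigl(\omega_\theta(s+\log x)-\omega_\theta(s)\bigr)dx.$$
Where $|\log x|\le s/2$, the bracket is $O(s^{-1-\eta}|\log x|)$. Elsewhere it is bounded, and there $|\log|1-x^{-2}||$ has integral $O(se^{-s/2})$. We conclude that
$$\log|\Psi(\xi)|\le C\|\xi\|(\log\|\xi\|)^{-1-\eta},\qquad\xi\in\mathbb{R}^d,\ \|\xi\|\ge3.$$

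We remove this growth with a multiplier of the kind used by Ingham (1934). Let $c_n:=n(\log n)^{1+\eta/2}$ and $M(z):=\prod_{n\ge2}\sigma(z/c_n)$. Since $\sum1/c_n<\infty$, the function $M$ has exponential type. By (3), each factor has modulus at most $1$ on $\mathbb{R}^d$, and at most $1/2$ when $3c_n\le\|\xi\|$. Hence, for large $\xi$,
$$\log|M(\xi)|\le-c\|\xi\|(\log\|\xi\|)^{-1-\eta/2}.$$
Thus $M\Psi$ is bounded on $\mathbb{R}^d$. By (F1), $\Lambda S$ is thin. ■

## 6. Conclusion

For semialgebraic spectra we have determined exactly which sets of bandwidths yield a universal mixture, and each of the five possible criteria occurs. Among unit spheres of arbitrary norms, the Beurling–Malliavin criterion holds precisely for those which are hyperbolic and summable.

These results limit the form that a multivariate density criterion can take. On the line, finiteness of the Beurling–Malliavin density is preserved by bi-Lipschitz maps. In higher dimensions, an arbitrarily small analytic deformation of the sphere can lower the requirement from infinite density to any infinite set, or to any of the thresholds in Theorem 10.

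We have not obtained a necessary and sufficient condition on an arbitrary $\Lambda$ in case (v) of Theorem 4. Theorem 10 shows that such a condition must depend on the norm.
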